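\documentclass[11pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Alg}{Algorithm}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Asump}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\I}{\mathbf I}
\newcommand{\T}{\mathcal T}

\begin{document}

\title{\huge Near-Optimal Delay-aware BS-DTX Control and User Scheduling for Planar Energy Harvesting Coordinated MIMO Networks under Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study two-timescale base station discontinuous transmission (BS-DTX) control and user scheduling in energy harvesting coordinated MIMO downlinks. For this model, Cui, Lau and Wu gave a distributed policy and compared its average cost (delay plus grid power) with that of a queue-blind randomized base policy. We obtain guarantees against the {\em optimal} policy. For finite buffers, we first bound the marginal cost of one packet by a constant that depends on neither the size nor the interference of the network. This bounds the loss from controlling groups of BSs independently. We then consider planar networks with Rayleigh fading, path loss exponent $\alpha>2$, bounded density and parameters, and known statistics. For finite buffers, groups of bounded size attain $1+\epsilon$ times the optimal cost, and they remove all but a fraction $\epsilon$ of the optimality gap of every base policy. For $\alpha>3$, the relative loss with groups of $N_B$ BSs is $\mathcal O(N_B^{-1/2})$, and we prove a matching worst-case lower bound for independently controlled groups. Finally, for infinite data buffers with Bernoulli arrivals and a fixed margin to capacity, we give a lookahead policy that stabilizes the queues and is again $(1+\epsilon)$-optimal. Neighboring cells may interfere strongly. For fixed $\epsilon$, both policies have complexity linear in the number of BSs, but their dependence on $1/\epsilon$ is exponential or worse.
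\end{abstract}

\section{Introduction}

Coordinated beamforming removes the interference inside a cluster of base stations (BSs), but different clusters still interfere. This interference can be managed by switching BSs on and off, which is called discontinuous transmission (BS-DTX). When the traffic is bursty and the BSs harvest energy, the switching should follow the energy state information (ESI) and the queue state information (QSI). The user scheduling should also follow the channel state information (CSI). In \cite{CLW}, Cui, Lau and Wu formulate this as an average cost control problem. They apply one step of policy improvement to a randomized base policy, and their performance theorem \cite[Theorem 1]{CLW} states that the resulting policy costs less than the base policy. However, the theorem does not quantify the gain and does not compare with the optimum. Moreover, the BS-DTX step searches $2^B$ patterns in a network of $B$ BSs. The authors suggest splitting the BSs into macro-groups to avoid this search, but give no guarantee for that variant.

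Later guarantees against the optimum mostly rely on weak coupling. For example, in \cite{WZL,ZCLL}, per-flow approximations of the value function are justified in the limit of small cross-link gains. In \cite{Qu}, the authors study networked Markov decision processes (MDPs) with average reward, and show that influence decays with distance when the total interaction strength at each node is below one. In \cite{Zhang}, local policies are shown to be near-optimal for discounted, entropy-regularized problems under a related structural condition. A policy-dependent spectral condition for locality is given in \cite{Chak}, and the loss from cutting a discounted problem into subteams is bounded in \cite{WCT}.

Another line of work allows strong interference but uses a weaker criterion. The shifting technique of \cite{HM,Baker} gives approximation schemes for static planar problems. In wireless networks, graph partitioning achieves nearly the whole stability region \cite{SR}, and achieves a per-node delay bounded independently of the network size \cite{JS,SS}. Such bounds match the minimum delay only up to a load-dependent factor. Similarly, Lyapunov optimization for energy harvesting networks \cite{HN} gives near-optimal utility with an order bound on the backlog.

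In this paper, we ask for a cost within a factor $1+\epsilon$ of the optimum under strong local interference. This raises the following technical challenges.

$\bullet$ {\bf Long-run Effect of a Lost Packet:} A transmission spoiled by a distant BS must be repeated. The repetition interferes with other cells and may cause further repetitions. Without discounting or weak coupling, it is not clear that this chain has a cost bounded independently of the network size.

$\bullet$ {\bf Limit of Distributed Control:} The optimal policy is unknown. A lower bound must show that a distributed policy pays for every boundary between its groups, whatever it does elsewhere.

$\bullet$ {\bf Infinite Data Buffers:} Surplus packets never leave an infinite buffer by overflow. They must be served, and serving them disturbs the schedule of the surrounding cells.

We address these challenges in four theorems. For finite buffers and arbitrary fading and path gains, Theorem~\ref{Thm:general} bounds the optimality gap of independent macro-groups. The other theorems concern planar Rayleigh fading networks with bounded density and parameters (Assumption~\ref{As:planar}). For finite buffers, Theorem~\ref{Thm:main} strengthens \cite[Theorem 1]{CLW} on these networks: one policy of linear complexity beats every base policy and is near-optimal. Theorem~\ref{Thm:converse} shows that its rate in the group size is the best possible in the worst case when the path loss exponent exceeds $3$. Theorem~\ref{Thm:infinite} proves $(1+\epsilon)$-optimality for infinite buffers with Bernoulli arrivals and a fixed capacity margin. We know of no earlier $(1+\epsilon)$ guarantee with linear complexity for mean delay in such networks.

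Several tools are borrowed. The macro-groups are suggested in \cite{CLW}, and the shifted partitions follow \cite{HM,Baker,JS}. Letting a system copy the actions of a simulated leader, with independent noise until the two meet, is the coupling used by Hong, Xie, Chen and Wang \cite{Hong} for restless bandits. Here the leader is an entire interacting network, and only the arrivals are decoupled. Multi-step lookahead \cite{Bert} and exponential drift bounds \cite{Hajek} are classical.

\section{System Models}

In this section, we recall the model of \cite{CLW}. We allow all BS-DTX patterns and assume that the statistics are known.

\subsection{Architecture and Physical Layer Model}

There are $B$ BSs with $N_t$ antennas each, and $K$ single-antenna mobile stations (MSs). BS $b$ serves a set $\mathcal K_b$ of $K_b\geq1$ MSs. The BSs are partitioned into clusters $\mathcal B_n$ of at most $N_t$ BSs. We write $b(k)$ and $n(k)$ for the BS and the cluster of MS $k$. Let $L_{k,b}$ and $\mathbf h_{k,b}\in\mathbb C^{N_t}$ be the path gain and the fading vector from BS $b$ to MS $k$. The observed CSI is $\mathbf H=\{\mathbf h_{k,b}:b\in\mathcal B_{n(k)}\}$.

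\begin{Asump}[Block Fading]\label{As:H}
The vectors $\mathbf h_{k,b}$ are independent across $(k,b)$ and i.i.d. across slots.
\end{Asump}

Let $p_b\in\{0,1\}$ indicate that BS $b$ is active, and let $s_k\in\{0,1\}$ indicate that MS $k$ is selected, with $\sum_{k\in\mathcal K_b}s_k=p_b$. An active BS transmits with power $P_b$. Its unit-norm beamformer $\mathbf w_b$ maximizes the gain to its selected MS while nulling the other selected MSs of its cluster. The signal and interference powers at a selected MS are
\[
P_k^{rx}=P_{b(k)}L_{k,b(k)}|\mathbf h_{k,b(k)}^T\mathbf w_{b(k)}|^2,\qquad
I_k=\sum_{b\notin\mathcal B_{n(k)}}p_bP_bL_{k,b}|\mathbf h_{k,b}^T\mathbf w_b|^2 .
\]
With noise power $N_0$ and SINR threshold $\delta_k$, the service offered to MS $k$ is $d_k=s_k\I[P_k^{rx}\geq\delta_k(N_0+I_k)]$ packets, where $\I[\cdot]$ is the indicator function.

\subsection{Bursty Source Model and Queue Dynamics}

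\begin{Asump}[Data and Energy Arrivals]\label{As:A}
The data arrivals $A_k^Q$ and the energy arrivals $A_b^E$ are nonnegative integers. They are i.i.d. across slots, and independent of each other and of the fading. In addition, $\nu_k\triangleq\Pr[A_k^Q=0]\Pr[A_k^Q\geq1]>0$.
\end{Asump}

The state $\x=(\mathbf E,\mathbf Q)$ lists the battery levels and the queue lengths. For buffer size $1\leq N_Q\leq\infty$ and battery size $1\leq N_E<\infty$, the next state $\x'$ is given by
\begin{equation}\label{eq:dyn}
Q_k'=\min\{[Q_k-d_k]^++A_k^Q,N_Q\},\qquad E_b'=\min\{[E_b-p_b]^++A_b^E,N_E\}.
\end{equation}
An active BS draws on the grid only when its battery is empty. This is without loss of optimality \cite[Lemma 1]{CLW}.

\subsection{BS-DTX Control and User Scheduling Policy}

\begin{Def}[Two-Timescale Policy]
A {\em decision rule} $\omega=(\mathbf p,\mathbf s(\cdot))$ consists of a BS-DTX pattern $\mathbf p\in\{0,1\}^B$ and a measurable map from the current CSI $\mathbf H$ to a selection $\mathbf s$ that is feasible for $\mathbf p$. A {\em policy} chooses a decision rule in each slot, possibly at random, from the current state and the past.
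\end{Def}

Thus the BS-DTX control does not see the current CSI, while the user scheduling does. The optimal costs of an MDP depend only on its cost function and transition law \cite[Sec.~5.5]{Put}. We may therefore let comparison policies use all past fading and arrival values.

\section{Problem Formulation and Optimal Solution}

\subsection{Delay-Optimal Problem Formulation}

Let $f$ be nondecreasing and not identically zero on the possible queue lengths, with $f(0)=0$. The choice $f(Q)=Q$ measures delay. For weights $\beta_k,\gamma_b>0$, the per-stage cost is
\[
g(\x,\mathbf p)=\sum_k\beta_kf(Q_k)+\sum_b\gamma_bp_b\I[E_b=0].
\]

\begin{Prob}[Two-Timescale Delay-Optimal Control]
Minimize the average cost $\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[g(\x(t),\mathbf p(t))]$. Its infimum over all policies and initial states is denoted by $\theta^*$.
\end{Prob}

The Bellman operator is $(\T V)(\x)=\min_\omega\{g(\x,\mathbf p)+\E_\omega[V(\x')|\x]\}$. The minimum is attained, since there are finitely many patterns and $\mathbf s$ can be optimized separately for each $\mathbf H$.

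\subsection{Structure of the Potential Function}

Let $\mathbf e_k$ and $\mathbf e_b$ denote one packet in queue $k$ and one energy unit in battery $b$.

\begin{Lem}[Size-Independent Marginal Costs]\label{Lem:slope}
Let Assumptions \ref{As:H} and \ref{As:A} hold, and let $N_Q<\infty$. The equation $\theta^*+V=\T V$ has a solution that satisfies, whenever both arguments are states,
\begin{align}
\beta_k\big(f(Q_k+1)-f(Q_k)\big)&\leq V(\x+\mathbf e_k)-V(\x)\leq\Lambda_k\triangleq\frac{4\beta_kf(N_Q)N_Q^2}{\nu_k},\label{eq:slopeQ}\\
0&\leq V(\x)-V(\x+\mathbf e_b)\leq\gamma_b.\label{eq:slopeE}
\end{align}
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

For this solution, define the {\em regret}
\begin{equation}\label{eq:regret}
\Delta(\x,\omega)=g(\x,\mathbf p)+\E_\omega[V(\x')|\x]-V(\x)-\theta^*\geq0 .
\end{equation}
Summing over slots shows that the average cost of any policy equals $\theta^*$ plus its average expected regret.

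\section{Low Complexity Delay-aware Distributed Solution}

Throughout this section, $N_Q<\infty$. We first define the base policy and the proposed policy. We then bound the optimality gap from above and from below.

\subsection{Randomized Base Policy and Macro-Group Policy}

\begin{Def}[Randomized Base Policy \cite{CLW}]
A base policy draws its decision rules i.i.d. across slots, independently of the ESI and the QSI. We write $\hat\theta$ for its average cost and $\mu_k=\E[d_k]$ for its service rates.
\end{Def}

A {\em macro-group} is a set of clusters. Fix a partition into macro-groups, indexed by $m$. The {\em isolated} group $m$ is the network obtained by deleting all other groups. Let $\T_m$ be its Bellman operator, and let $(\theta_m,V_m)$ be the solution given by Lemma~\ref{Lem:slope}.

\begin{Def}[Macro-Group Policy]
In each slot, group $m$ observes its own state $\x_m$ and applies a decision rule that attains $(\T_mV_m)(\x_m)$. We write $\theta^G$ for the average cost of this policy in the actual, interfering network, from an arbitrary initial state.
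\end{Def}

Let $d_k^\circ\geq d_k$ be the service obtained when the interference from other groups is deleted from $I_k$. Define $\eta_k=\sup_\omega\Pr[d_k\neq d_k^\circ]$.

\begin{Thm}[Optimality Gap in a General Network]\label{Thm:general}
Under Assumptions \ref{As:H} and \ref{As:A} with $N_Q<\infty$, every partition satisfies
\[
\sum_m\theta_m\leq\theta^*\leq\theta^G\leq\sum_m\theta_m+\sum_k\Lambda_k\eta_k .
\]
\end{Thm}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\subsection{Macro-Groups in Planar Networks}

\begin{Asump}[Planar Network]\label{As:planar}
There are constants $\alpha>2$ and $C_0\geq2$ with the following properties.
\begin{enumerate}
\item The fading is Rayleigh, i.e., the entries of $\mathbf h_{k,b}$ are i.i.d. $\mathcal{CN}(0,1)$.
\item Cluster $n$ has a location $z_n\in\mathbb R^2$, and each unit square holds at most $C_0$ clusters. With $a_{n,n'}=(1+|z_n-z_{n'}|)^{-\alpha}$, we have, for $b\in\mathcal B_{n'}$ and $n'\neq n(k)$,
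\[
\frac{\delta_kP_bL_{k,b}}{P_{b(k)}L_{k,b(k)}}\leq C_0a_{n(k),n'},\qquad\frac{\delta_kN_0}{P_{b(k)}L_{k,b(k)}}\leq C_0 .
\]
\item $K_b\leq C_0$ and $\beta_k,\gamma_b\in[1/C_0,C_0]$. The probabilities $\Pr[A_k^Q=0]$ and $\Pr[A_b^E=0]$ lie in $[1/C_0,1-1/C_0]$.
\end{enumerate}
\end{Asump}

For example, item 2 holds for a hexagonal layout with power-law path loss, nearest-BS association, equal powers and thresholds, and clusters of adjacent cells. Since $C_0$ may be large, the interference need not be weak. From now on, $c$ and $C$ denote positive constants that may change from line to line. In this section they depend only on $\alpha,C_0,N_t,N_E,N_Q$ and $f$. They never depend on $B$ or $K$.

For integers $R\geq1$ and $0\leq j<R$, the {\em $(R,j)$-partition} groups the clusters by the half-open squares of the lattice $(j,j)+R\mathbb Z^2$. Each group has at most $C_0N_tR^2$ BSs. Let $\ell_k(j)$ be the distance from $z_{n(k)}$ to the boundary of its square. Define
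\[
\psi(R)=\frac1R\sum_{i=1}^Ri^{2-\alpha}=
\begin{cases}
\mathcal O(R^{-1}),&\alpha>3,\\
\mathcal O(R^{-1}\log R),&\alpha=3,\\
\mathcal O(R^{2-\alpha}),&2<\alpha<3.
\end{cases}
\]

Given $\mathbf H$ and $\omega$, the inter-cluster gains $|\mathbf h_{k,b}^T\mathbf w_b|^2$ are i.i.d. exponential with mean one. Under Assumption~\ref{As:planar}, we therefore represent them by exponential variables $X_{k,b}$ that are independent of $\mathbf H$ and do not depend on the action. This leaves the transition law and $\eta_k$ unchanged.

\begin{Lem}[Sensitivity to Remote Clusters]\label{Lem:remote}
Let Assumptions \ref{As:H}--\ref{As:planar} hold.
\begin{enumerate}
\item Fix $\omega$, an MS $k$ and a set $\mathcal C$ of clusters with $n(k)\notin\mathcal C$. The probability that some change of the actions in $\mathcal C$ alters $d_k$ is at most $C_*\sum_{n'\in\mathcal C}a_{n(k),n'}$, where $C_*=N_tC_0^{N_t+1}$.
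\item The $(R,j)$-partition has $\eta_k\leq C(1+\ell_k(j))^{2-\alpha}$. For each $k$, the average of this bound over $j$ is at most $C\psi(R)$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsection{Performance of the Macro-Group Policy}

We first show that no base policy comes close to the optimum.

\begin{Lem}[Optimality Gap of Base Policies]\label{Lem:base}
Under Assumptions \ref{As:H}--\ref{As:planar} with $N_Q<\infty$, every base policy has $\hat\theta-\theta^*\geq cK$.
\end{Lem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{Thm}[Near-Optimality and Performance Improvement]\label{Thm:main}
Let Assumptions \ref{As:H}--\ref{As:planar} hold with $N_Q<\infty$. For $R\geq1$, use the $(R,j)$-partition that minimizes $\sum_k(1+\ell_k(j))^{2-\alpha}$. Then
\begin{equation}\label{eq:add}
\theta^G-\theta^*\leq C\psi(R)K .
\end{equation}
For every randomized base policy,
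\begin{equation}\label{eq:frac}
\hat\theta-\theta^G\geq\big(1-C\psi(R)\big)(\hat\theta-\theta^*).
\end{equation}
If $f(1)>0$, as for the delay cost, then also $\theta^G\leq(1+C\psi(R))\theta^*$.
\end{Thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{Rem}[Comparison with One-Step Improvement]
By \eqref{eq:frac} and Lemma~\ref{Lem:base}, once $R$ exceeds a constant, the macro-group policy beats all base policies by at least $cK$. The strict inequality in \cite[Theorem 1]{CLW} is stated under the hypothesis that distinct actions have distinct transition laws in every state. We do not use that hypothesis. By \eqref{eq:dyn}, it fails when all queues and batteries are empty.
\end{Rem}

\begin{Rem}[Complexity and Signaling]
As in \cite{CLW}, we measure complexity by the number of Q-factor entries, i.e., pairs of a state and a BS-DTX pattern. The macro-group policy has at most $2^{CR^2}B$ entries, compared with $\mathcal O((N_E+1)(N_Q+1)2^BK)$ for the policy analyzed in \cite{CLW}. For $\alpha>3$, accuracy $\epsilon$ takes $2^{\mathcal O(1/\epsilon^2)}B$ entries. The groups exchange no state information.
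\end{Rem}

\subsection{Limit of Macro-Group Control}

Call a policy {\em distributed} for a partition if the BS-DTX actions of each group in slot $t+1$ do not depend on the arrivals to other groups at the end of slot $t$. They may depend on all other past events and on shared randomness. The macro-group policy is distributed in this sense.

\begin{Thm}[Lower Bound on the Optimality Gap]\label{Thm:converse}
For every $\alpha>2$, there are $c,C_0>0$ with the following property. For every perfect square $B$, some network of $B$ BSs satisfies Assumptions \ref{As:H}--\ref{As:planar} with $N_t=N_Q=N_E=1$ and $f(Q)=Q$, and obeys the following bound. For any partition into groups of at most $N_B\leq B/4$ BSs, every distributed policy costs at least
\[
\big(1+cN_B^{-1/2}\big)\theta^* .
\]
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\section{Stability and Delay Analysis for Infinite Buffers}\label{sec:inf}

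The constant $\Lambda_k$ grows with $N_Q$, so Theorem~\ref{Thm:main} gives nothing for infinite buffers. In this section, we treat that case separately. The constants now depend only on $\alpha,C_0,N_t,N_E$ and the margin $\kappa$ below.

\begin{Asump}[Capacity Margin]\label{As:margin}
$N_Q=\infty$, $f(Q)=Q$, and $A_k^Q$ is Bernoulli with mean $\lambda_k$. For some $\kappa>0$, there is a base policy with $\mu_k\geq\lambda_k+\kappa$ for all $k$.
\end{Asump}

\subsection{Multi-Step Improvement of a Per-Flow Potential}

Consider the per-flow potential $W(\x)=\Gamma\sum_kQ_k^2$, where $\Gamma\geq1$. The function $\T^TW$ is the optimal cost over $T$ slots with terminal cost $W$. The next lemma shows that a lookahead horizon independent of the network size is enough to approach $\theta^*$.

\begin{Lem}[Size-Independent Lookahead Horizon]\label{Lem:look}
Let Assumptions \ref{As:H}--\ref{As:margin} hold, and let $0<\epsilon<1/4$. There are $1\leq\Gamma\leq C/\epsilon$ and $2\leq T\leq2^{C/\epsilon^2}$, depending only on $\epsilon$ and the constants, such that in every state
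\[
\T^TW\leq W+(1+C\epsilon)T\theta^* .
\]
\end{Lem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\begin{Rem}[Interpretation of Lemma \ref{Lem:look}]
The proof steers the network onto the trajectory of a simulated near-optimal leader. Arrival noise first gathers the surplus packets into rare piles of size $M$. Each pile is then drained by running the base policy in a random neighborhood of it. Apart from an error due to long queues of the leader, this removes $M$ surplus packets and creates $\mathcal O(M^{2/\alpha})$ new ones. Since $\alpha>2$, almost all of the surplus disappears.
\end{Rem}

\subsection{Distributed Lookahead Policy}

\begin{Alg}[Macro-Group Lookahead]\label{Alg}
Time is divided into frames of $T$ slots. Each frame proceeds as follows.
\begin{itemize}
\item {\bf Step 1 [Partition]:} The BS controller broadcasts a uniformly random $j\in\{0,\dots,R-1\}$, which selects the $(R,j)$-partition.
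\item {\bf Step 2 [Planning]:} Each group $m$ solves its isolated $T$-slot problem from its current state. The terminal cost is $W_m=\Gamma\sum_kQ_k^2$, summed over its own MSs.
\item {\bf Step 3 [Control]:} In each slot, each group applies the optimal decision rule of that problem for its actual state and the remaining horizon.
\end{itemize}
\end{Alg}

\begin{Thm}[Near-Optimality with Infinite Buffers]\label{Thm:infinite}
Let Assumptions \ref{As:H}--\ref{As:margin} hold, and let $0<\epsilon<1$. There are $\Gamma\leq C/\epsilon$ and $T,R\leq2^{C/\epsilon^2}$, depending only on $\epsilon$ and the constants, for which Algorithm~\ref{Alg} has average cost at most $(1+\epsilon)\theta^*<\infty$ from every initial state. In particular, all time-average expected queue lengths are finite.
\end{Thm}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

\begin{Rem}[Complexity of Algorithm \ref{Alg}]
A queue can reach at most $2T+1$ values within a frame. Hence the size of each group's problem is bounded independently of $B$ and of the queue lengths, and the complexity per frame is linear in $B$. The algorithm needs the value of $\kappa$, but not the base policy of Assumption~\ref{As:margin}.
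\end{Rem}

\section{Results and Discussions}

\subsection{Effect of Macro-Group Size}

For $\alpha>3$, finite buffers and the delay cost, Theorems \ref{Thm:main} and \ref{Thm:converse} show that the worst-case relative loss of distributed control has order $N_B^{-1/2}$. This range includes the exponent $3.5$ simulated in \cite{CLW}. For $2<\alpha\leq3$, the loss still vanishes, but our two bounds do not match. For infinite buffers, Theorem~\ref{Thm:infinite} gives only the rate $\mathcal O((\log N_B)^{-1/2})$, which we do not claim is tight. All these statements concern scaling. The constants are large, and we report no simulations.

\subsection{Effect of Energy Buffer Size}

Neither $\Lambda_k$ nor $\eta_k$ depends on $N_E$. Hence the constant in \eqref{eq:add} is the same for all battery sizes. A larger battery enlarges the problem that each group solves, but it does not call for larger groups.

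\section{Summary}

In this paper, we compare distributed BS-DTX control and user scheduling with the optimal policy. For planar Rayleigh fading networks with bounded density and parameters and known statistics, we obtain a delay and grid power cost within $1+\epsilon$ of the optimum, with complexity linear in the number of BSs for fixed $\epsilon$. This holds for finite buffers, and for infinite buffers with Bernoulli arrivals and a fixed capacity margin. For finite buffers and $\alpha>3$, groups of order $1/\epsilon^2$ BSs are sufficient, and are necessary for distributed policies in the worst case.

\section*{Appendix A: Proof of Lemma \ref{Lem:slope}}

Let $V_\rho$ be the optimal cost with discount factor $\rho<1$. We first prove \eqref{eq:slopeQ} and \eqref{eq:slopeE} for $V_\rho$. To compare two initial states, run the optimal policy from one of them (the {\em leader}, marked by a tilde). The {\em follower} starts from the other, simulates the leader and copies its decision rules. Both see the same fading, so they have the same $\mathbf p$ and $\mathbf d$.

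First give both the same arrivals. The maps in \eqref{eq:dyn} preserve order and do not increase differences. A follower with one packet fewer therefore never has a longer queue, and it saves $\beta_k(f(Q_k+1)-f(Q_k))$ in the first slot. A follower with one more energy unit never pays more. A follower with one unit fewer makes at most one extra grid payment, because the two batteries agree after such a payment. This proves \eqref{eq:slopeE} and the lower bound in \eqref{eq:slopeQ}.

For the upper bound, start the leader at $\x$ and the follower at $\x+\mathbf e_k$. Let $D=Q_k-\tilde Q_k$, and let $\tau$ be the first slot with $D\leq0$. Before $\tau$, draw the leader's arrivals to queue $k$ independently of the follower's. Share all other arrivals, and share those to queue $k$ from $\tau$ on. The leader has its correct law, all other coordinates agree, and $D\leq0$ from $\tau$ on. Hence
\[
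V_\rho(\x+\mathbf e_k)-V_\rho(\x)\leq\beta_kf(N_Q)\E[\tau].
\]
In a slot before $\tau$, the lengths $q,\tilde q$ after service satisfy $0\leq q-\tilde q\leq D$ and $\tilde q<N_Q$. The next difference is
\[
D'=\min\{q+A_k^Q,N_Q\}-\min\{\tilde q+\tilde A_k^Q,N_Q\}.
\]
Given the past and $(q,\tilde q)$, its mean is at most $D$. Its two terms are independent. The second equals $\tilde q$ when $\tilde A_k^Q=0$ and is at least $\tilde q+1$ otherwise, so its variance is at least $\nu_k$. Therefore
\[
\E[(N_Q-D')^2\,|\,\text{past}]\geq(N_Q-D)^2+\nu_k .
\]
Since $(N_Q-D)^2\leq4N_Q^2$ always, optional stopping gives $\E[\tau]\leq4N_Q^2/\nu_k$.

Finally, $v_\rho=V_\rho-V_\rho(\mathbf 0)$ satisfies $(1-\rho)V_\rho(\mathbf 0)+v_\rho=\T(\rho v_\rho)$. Both terms on the left are bounded uniformly in $\rho$. The state space is finite and $\T$ is nonexpansive in the maximum norm. A subsequential limit as $\rho\to1$ therefore solves $\theta+V=\T V$ and inherits the bounds. Summing this equation over slots gives $\theta=\theta^*$.

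\section*{Appendix B: Proof of Theorem \ref{Thm:general}}

Let $\bar V(\x)=\sum_mV_m(\x_m)$. Let $\x^\circ$ be the next state computed with $\mathbf d^\circ$ in place of $\mathbf d$. The states $\x'$ and $\x^\circ$ have the same batteries, and $0\leq Q_k'-Q_k^\circ\leq d_k^\circ-d_k$. Applying Lemma~\ref{Lem:slope} to each isolated group gives, for every $\omega$,
\begin{equation}\label{eq:B1}
0\leq\E_\omega[\bar V(\x')-\bar V(\x^\circ)]\leq\sum_k\Lambda_k\eta_k .
\end{equation}
Now condition on the CSI outside group $m$. Then $\omega$ restricts to a decision rule of the isolated group, and the fading inside that group keeps its law. The Bellman equations of the groups thus give
\begin{equation}\label{eq:B2}
g(\x,\mathbf p)+\E_\omega[\bar V(\x^\circ)]\geq\sum_m\theta_m+\bar V(\x),
\end{equation}
with equality under the macro-group policy. Add \eqref{eq:B1} and \eqref{eq:B2} and average over slots. Since $\bar V$ is bounded, every policy costs at least $\sum_m\theta_m$, and $\theta^G\leq\sum_m\theta_m+\sum_k\Lambda_k\eta_k$.

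\section*{Appendix C: Proof of Lemma \ref{Lem:remote}}

An annulus with radii $i-1$ and $i$ holds at most $Ci$ clusters. Hence, for real $\ell\geq0$ and integer $r\geq1$,
\begin{equation}\label{eq:sums}
\sum_{n':|z_n-z_{n'}|\geq\ell}a_{n,n'}\leq C(1+\ell)^{2-\alpha},\qquad
\sum_{n'}a_{n,n'}\min\Big\{1,\frac{|z_n-z_{n'}|}{r}\Big\}\leq C\psi(r).
\end{equation}

For part 1, fix a selection in cluster $n(k)$ that is feasible for $\mathbf p$ and includes $k$. There are at most $C_0^{N_t}$ such selections. The nulling constraints leave a subspace of positive dimension that is independent of $\mathbf h_{k,b(k)}$. The beamforming gain is therefore a sum of one or more independent unit exponentials, and its density is at most one.

Let $I^0$ be the interference at $k$ from outside $\mathcal C$. Let $J=\sum_bP_bL_{k,b}X_{k,b}$, summed over all BSs of $\mathcal C$. Both are independent of $\mathbf H$. Whatever $\mathcal C$ does, $I_k\in[I^0,I^0+J]$. So $d_k$ can change only if, for one of the selections above,
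\[
\delta_k(N_0+I^0)\leq P_k^{rx}<\delta_k(N_0+I^0+J).
\]
For each selection, this has probability at most
\[
\frac{\delta_k\E[J]}{P_{b(k)}L_{k,b(k)}}\leq N_tC_0\sum_{n'\in\mathcal C}a_{n(k),n'} .
\]
A union bound proves part 1.

For part 2, let $\mathcal C$ consist of all clusters outside the group of $k$, and apply \eqref{eq:sums} with $\ell=\ell_k(j)$. As $j$ varies, the integer part of the distance to the vertical grid lines takes each value at most twice. The same is true for the horizontal lines. Thus $\sum_j(1+\ell_k(j))^{2-\alpha}\leq4R\psi(R)$.

\section*{Appendix D: Proof of Lemma \ref{Lem:base} and Theorem \ref{Thm:main}}

\begin{IEEEproof}[Proof of Lemma \ref{Lem:base}]
Let $\bar\theta=\sum_k\beta_kf(N_Q)$. Consider the policy that activates each BS whenever its battery is nonempty, and selects one of its MSs uniformly at random. It uses no grid power. The beamforming gain dominates a unit exponential, as shown in Appendix C. By Jensen's inequality and \eqref{eq:sums}, a selected MS therefore succeeds with conditional probability at least
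\[
\exp\Big(-\frac{\delta_k(N_0+\E[I_k])}{P_{b(k)}L_{k,b(k)}}\Big)\geq c .
\]
In any $N_Q+1$ consecutive slots, the following event thus has probability at least $c$: energy reaches $b(k)$ in every slot, no packet reaches queue $k$, and $d_k=1$ in the last $N_Q$ slots. This event empties queue $k$. Hence $\theta^*\leq\bar\theta-c_1K$ for a constant $c_1>0$.

Now fix a base policy in steady state, and let $\bar p_b=\Pr[p_b=1]$. The admission rate of queue $k$ is at least $\Pr[Q_k<N_Q]/C_0$. It equals the departure rate, which is at most $\bar p_{b(k)}$. Thus $\hat\theta\geq\bar\theta-C\sum_b\bar p_b$. Let $\mathcal B'=\{b:\bar p_b\geq\zeta\}$. For a small enough constant $\zeta>0$, we obtain
\begin{equation}\label{eq:D1}
\hat\theta-\theta^*\geq c_1K/2-C|\mathcal B'| .
\end{equation}

For $b\in\mathcal B'$, call $k\in\mathcal K_b$ {\em weak} if $\Lambda_k\mu_k\leq\gamma_b\zeta/(2K_b)$. The other MSs of this cell have $\mu_k\geq c$. Let $\mathcal W(\x)$ be the set of $b\in\mathcal B'$ whose battery and whose non-weak queues are all empty.

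Modify the base decision rule by switching off the BSs in $\mathcal W(\x)$ and keeping the other selections. This removes nulling constraints and interference, so no service in another cell decreases. The next battery levels do not change. In the cells of $\mathcal W(\x)$, only the weak queues can be affected. The modified rule has nonnegative regret, so Lemma~\ref{Lem:slope} gives
\[
\E[\Delta(\x,\omega)\,|\,\x]\geq\sum_{b\in\mathcal W(\x)}\Big(\gamma_b\bar p_b-\sum_{k\in\mathcal K_b\text{ weak}}\Lambda_k\mu_k\Big)\geq c|\mathcal W(\x)| .
\]

Each $b\in\mathcal B'$ lies in $\mathcal W(\x)$ with probability at least $c$. To see this, consider the preceding $N_E+K_bN_Q$ slots. Assign $N_E$ of them to the battery and $N_Q$ to each MS. It suffices that nothing arrives to the cell, that $p_b=1$ in the battery's slots, and that $d_k=1$ in the slots of each non-weak $k$. Under a base policy, these requirements concern independent slots, and each has probability at least $c$.

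It follows that $\hat\theta-\theta^*\geq c|\mathcal B'|$. Combining this with \eqref{eq:D1} proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:main}]
We have $\Lambda_k\leq C$. By Lemma~\ref{Lem:remote}, the chosen shift has $\sum_k\eta_k\leq C\psi(R)K$. Theorem~\ref{Thm:general} now gives \eqref{eq:add}, and Lemma~\ref{Lem:base} turns it into \eqref{eq:frac}. Finally, a queue is nonempty after every slot with an arrival. Hence $\theta^*\geq f(1)K/C_0^2$, which gives the last claim.
\end{IEEEproof}

\section*{Appendix E: Proof of Theorem \ref{Thm:converse}}

{\em The network.} Place the BSs on $\{1,\dots,\sqrt B\}^2$, each with one MS at distance $r\leq1/4$. The path gain is the distance raised to the power $-\alpha$. Set $P_b=N_0=\delta_k=1$, and let all arrivals be Bernoulli with mean $1/2$. A BS is {\em primary} if its coordinate sum is even, and {\em secondary} otherwise. Primary queues have weight $1$, secondary queues have weight $\beta$, and $\gamma_b=\beta/32$.

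Let $\Sigma\geq1$ bound the row and column sums of the cross gains $L_{k,b}$, $b\neq b(k)$. Let $\Sigma_\rho$ bound the column sums restricted to MSs whose BS is farther than $\rho$ from $b$. Both bounds can be chosen independently of $B$ and $r$, with $\Sigma_\rho\to0$ as $\rho\to\infty$. Put $\sigma=r^\alpha$. Choose $r$, then $\beta$, then $\rho\geq1$, so that
\[
8\sigma\Sigma\leq\frac1{16},\qquad\beta=\frac{2^{-\alpha}\sigma}{64},\qquad8\sigma\Sigma_\rho\leq\frac{\beta}{32}.
\]
These choices depend only on $\alpha$, and so does the resulting $C_0$.

The user selection is forced. Given $\mathbf p$, the $d_k$ are independent, and an active link succeeds with probability
\[
\pi_k=e^{-\sigma}\prod_{b\neq b(k)}(1+\sigma p_bL_{k,b})^{-1}\geq\frac12 .
\]
Switching on BS $b$ lowers $\pi_k$ of another active link by an amount in $[\sigma L_{k,b}/2,\sigma L_{k,b}]$. By \eqref{eq:slopeE}, its energy use raises the regret by an amount in $[0,\gamma_b]$.

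The regret is affine in each success probability. A success changes the next state only if the queue is full and no packet arrives. Here $\Lambda_k=16\beta_k$. By \eqref{eq:slopeQ}, the slope is therefore in $[-8\beta_k,-\beta_k/2]$ for a full queue, and it is zero for an empty queue.

{\em Mistakes.} We count three kinds of mistakes in $(\x,\mathbf p)$.
\begin{enumerate}
\item A primary BS has a full queue and is off.
\item A secondary BS is on while an adjacent primary has a full queue.
\item A secondary BS has a full queue and is off, while all primaries within distance $\rho$ have empty queues.
\end{enumerate}
Correct them one at a time, starting with all those of the first kind. No correction creates a new mistake. The three kinds of correction reduce the regret by at least
\[
\frac14-8\sigma\Sigma-\gamma_b,\qquad
\frac{2^{-\alpha}\sigma}{4}-8\beta,\qquad
\frac\beta4-8\beta\sigma\Sigma-8\sigma\Sigma_\rho-\gamma_b,
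\]
respectively. Each of these is at least $\beta/8$. The final regret is nonnegative, so
\begin{equation}\label{eq:E1}
\Delta(\x,\omega)\geq\frac\beta8\times(\text{number of mistakes}).
\end{equation}

{\em Cut edges.} Let $u$ and $v$ be adjacent BSs in different groups, with $u$ primary. Let $\mathcal N$ be the set of primaries within distance $\rho$ of $v$. Its size is at most a constant $n_\rho$. Let $\phi$ be the probability that some BS of $\mathcal N$ makes a mistake in slot $t$. Let $F$ be the event that, in slot $t$,
\begin{itemize}
\item no BS of $\mathcal N$ makes a mistake, and all its full queues are served;
\item no packet arrives at $\mathcal N\setminus\{u\}$, and a packet arrives at $v$.
\end{itemize}
Then $\Pr[F]\geq4^{-n_\rho}(1-\phi)$. On $F$, queue $u$ is full in slot $t+1$ exactly when a packet arrived there in slot $t$. This arrival is a fair coin, independent of the pair $(F,p_v(t+1))$. For either value of $p_v(t+1)$, one outcome of the coin makes it a mistake.

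The expected number of mistakes within distance $\rho$ of $v$ in slots $t$ and $t+1$ is therefore at least $\phi+\Pr[F]/2\geq4^{-n_\rho}/2$. Each BS is counted for a bounded number of edges. By \eqref{eq:E1}, the average regret is at least $c$ times the number of grid edges that join different groups.

A set of $s$ grid points meeting $i$ rows and $j$ columns spans at most $2s-i-j\leq2s-2\sqrt s$ edges. The whole grid has $2B-2\sqrt B$ edges. For groups of sizes $s_m\leq N_B\leq B/4$, the number of cut edges is thus at least
\[
2\sum_m\sqrt{s_m}-2\sqrt B\geq\frac{2B}{\sqrt{N_B}}-2\sqrt B\geq\frac B{\sqrt{N_B}} .
\]
Switching all BSs off shows that $\theta^*\leq B$, which completes the proof.

\section*{Appendix F: Proof of Lemma \ref{Lem:look}}

We prove two estimates and then use them to build a comparison policy over $T$ slots. ``Base policy'' means the one in Assumption~\ref{As:margin}. No constant below depends on $\epsilon$.

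\subsection*{1) A drain estimate}

Let $u\in[0,1]$, and suppose $Y_{t+1}\leq\max\{Y_t+\xi_t,u\}$. Suppose also that $|\xi_t|\leq1$ and that, given the past, $\E[\xi_t]\leq-\kappa u/2$ and $\E|\xi_t|\leq3u$. We claim that for $t\geq1$ there is $Z_t\geq0$ with
\begin{equation}\label{eq:drain}
Y_t\leq[Y_0-\kappa ut/4]^++Z_t,\qquad\E[Z_t^2]\leq C,\qquad\E[Z_t]\leq C\min\{1,ut\}.
\end{equation}

Put $\xi_t'=\xi_t+\kappa u/4$, $Z_0'=0$, $Z_{t+1}'=[Z_t'+\xi_t']^+$ and $Z_t=u+Z_t'$. Unrolling the two recursions gives the first inequality. We also have $\E[Z_t']\leq4ut$. Let $s=\kappa/64$. Given the past, $\E[\xi_t'^2]\leq8u$, so
\[
\E[e^{s\xi_t'}]\leq1-s\kappa u/4+8s^2u=1-s\kappa u/8 .
\]
For $z\geq0$, we have $e^{s[z+\xi']^+}\leq e^{s(z+\xi')}+s|\xi'|$. Thus $m_t=\E[e^{sZ_t'}]$ satisfies $m_{t+1}\leq(1-s\kappa u/8)m_t+4su$. By induction $m_t\leq32/\kappa$, and \eqref{eq:drain} follows.

Under the base policy, \eqref{eq:drain} applies with $Y=Q_k$, $u=1$ and $\xi=A_k^Q-d_k$. This gives $\theta^*\leq CK$. Since $Q_k'\geq A_k^Q$ under every policy, we also have $\theta^*\geq cK$.

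\subsection*{2) A slowly varying switching profile}

Given a set $\mathcal S$ of MSs and an integer $r\geq1$, define
\[
v_k(n)=\big(1+|z_n-z_{n(k)}|/r\big)^{-\alpha},\qquad u_n=\min\Big\{1,\sum_{k\in\mathcal S}v_k(n)\Big\}.
\]
Note that $u_{n(k)}=1$ for $k\in\mathcal S$. We claim that, for a large enough constant $r$, all $n$ and all $t\geq1$,
\begin{equation}\label{eq:field}
C_*\sum_{n'}a_{n,n'}|u_{n'}-u_n|\leq\frac{\kappa u_n}2,\qquad\sum_n\min\{1,tu_n\}\leq Ct^{2/\alpha}|\mathcal S| .
\end{equation}

Fix $k$ and $n$, and let $\ell=r+|z_n-z_{n(k)}|$, so that $v_k(n)=(r/\ell)^\alpha$. If $|z_n-z_{n'}|\leq\ell/2$, then $|v_k(n')-v_k(n)|\leq Cv_k(n)|z_n-z_{n'}|/\ell$. Otherwise $a_{n,n'}\leq C\ell^{-\alpha}$, and we bound the difference by $v_k(n)+v_k(n')$. Using \eqref{eq:sums}, $\sum_{n'}v_k(n')\leq Cr^2$ and $r^{2-\alpha}\leq\psi(r)$, we get
\[
\sum_{n'}a_{n,n'}|v_k(n')-v_k(n)|\leq C\psi(r)v_k(n)+C\ell^{-\alpha}r^2\leq C\psi(r)v_k(n).
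\]
Sum this over $k\in\mathcal S$. Truncation at one preserves the resulting bound, because for $y,y'>0$,
\[
|\min\{1,y'\}-\min\{1,y\}|\leq\frac{\min\{1,y\}}{y}|y'-y| .
\]
Since $\psi(r)\to0$, the first claim follows. For the second, split $\sum_n\min\{1,tv_k(n)\}$ at distance $rt^{1/\alpha}$ from $z_{n(k)}$. Each part is at most $Cr^2t^{2/\alpha}$. Then sum over $k\in\mathcal S$.

\subsection*{3) The leader and the time scales}

There is a stationary randomized policy with an invariant law under which the mean cost is at most $\theta^*+\epsilon$. To see this, take any policy of cost at most $\theta^*+\epsilon$. The time averages of the laws of $(\x(t),\mathbf p(t),\mathbf d(t))$ are tight, so a subsequence converges in total variation. The laws of $(\mathbf p,\mathbf d)$ under randomized decision rules form a compact convex set. Indeed, for each $\mathbf p$ they are a continuous linear image of the weak-$*$ compact set of scheduling kernels. In the limit, the conditional law of $(\mathbf p,\mathbf d)$ given $\x$ lies in this set, and so defines a stationary policy. The limiting state law is invariant for it, and Fatou's lemma bounds its cost.

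We call this stationary process the {\em leader} and mark it by a tilde. Define
\[
\Phi(y)=\frac1{Ky}\sum_k\E\big[\min\{\tilde Q_k,y\}^2\big].
\]
For $q\geq0$, we have $\sum_{i\geq0}2^{-i}\min\{q,2^i\}^2\leq4q$. Hence $\sum_{i\geq0}\Phi(2^i)\leq C$.

Let $M$ be the least power of two with $M^{2/\alpha-1}\leq\epsilon$ and $\Phi(M)\leq\epsilon$. Put
\[
T_1=M^4,\qquad T_2=\lceil8M/\kappa\rceil,\qquad T'=T_1+T_2 .
\]
Let $T$ be the least power of two with $T\geq C_1T'^2/\epsilon^2$ and $\Phi(T)\leq\epsilon^2$, where the constant $C_1\geq1$ is fixed below. Put $T_0=\lceil\epsilon T\rceil$. Then $T_0\geq C_1T'$ and $T_0+T'\leq3\epsilon T$. The summability of $\Phi$ gives $T\leq2^{C/\epsilon^2}$.

\subsection*{4) The comparison policy}

Start from any state, with queue lengths $q_k$. Define
\[
q_k^-=[q_k-\kappa T_0/4]^+,\qquad\phi_k=q_k^2-(q_k^-)^2\geq q_k\min\{q_k,\kappa T_0/4\}.
\]
In particular, $T_0q_k^-\leq C\phi_k$ and $Tq_k^-\leq C\phi_k/\epsilon$. The policy has four phases. A superscript $(i)$ denotes a value at the end of Phase $i$.

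{\em Phase 0 ($T_0$ slots).} Use the base policy. By \eqref{eq:drain}, the expected holding cost of queue $k$ is at most $C(\phi_k+T_0)$. Also $Q_k^{(0)}\leq q_k^-+Z$ with $\E[Z^2]\leq C$. Therefore
\begin{equation}\label{eq:ph0}
\E[Q_k^{(0)}]\leq q_k^-+C,\qquad\E[Q_k^{(0)}-M]^+\leq q_k^-+C/M .
\end{equation}
For $C_1$ large enough, we further have
\begin{equation}\label{eq:ph0sq}
\E\big[(Q_k^{(0)}+T')^2\big]\leq(q_k^-)^2+CT'q_k^-+CT'^2\leq q_k^2-\phi_k/2+CT'^2 .
\end{equation}

{\em Phase 1 ($T_1$ slots).} Start the leader from its invariant law, independently of the past. From now on it shares the actual fading and energy arrivals. In this phase, copy its decision rules. Keep a counter $D_k$ that starts at $Q_k^{(0)}$. While $0<D_k<M$, draw $\tilde A_k^Q$ independently and add $A_k^Q-\tilde A_k^Q$ to $D_k$. At all other times, including the later phases, set $\tilde A_k^Q=A_k^Q$.

Given the past, the leader's inputs always have their correct law. The leader is thus stationary and independent of Phase 0. By induction, $Q_k\leq\tilde Q_k+D_k$ throughout Phase 1.

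Let $\mathcal S=\{k:D_k^{(1)}\geq M\}$. The counter is a lazy symmetric random walk, stopped outside $(0,M)$. It is a nonnegative martingale, so $\Pr[k\in\mathcal S]\leq\E[Q_k^{(0)}]/M$. Its mean stopping time is at most $CM^2$, so $\Pr[0<D_k^{(1)}<M]\leq C/M^2$. Moreover, $[D_k^{(1)}-M]^+=[Q_k^{(0)}-M]^+$. With \eqref{eq:ph0}, we obtain
\begin{equation}\label{eq:ph1}
\E|\mathcal S|\leq\frac1M\sum_k(q_k^-+C),\qquad\E\big[D_k^{(1)}-M\I[k\in\mathcal S]\big]\leq q_k^-+\frac CM .
\end{equation}

{\em Phase 2 ($T_2$ slots).} Form the profile $(u_n)$ from $\mathcal S$. In each slot, draw a fresh base decision rule and one uniform variable $U\in[0,1]$. Cluster $n$ follows the base rule if $U\leq u_n$, and follows the leader's rule otherwise. The simulated leader continues to use its own rule everywhere.

Fix $k$, write $u=u_{n(k)}$, and condition on the past. Let $\hat d$ be the service that $k$ would receive if all clusters followed the base rule. Let $\tilde d\in\{0,1\}$ be the number of packets that actually leave the leader's queue $k$. Put $d^\star=\hat d$ if $U\leq u$, and $d^\star=\tilde d$ otherwise.

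Clusters $n'$ and $n(k)$ follow different rules with probability $|u_{n'}-u|$. By Lemma~\ref{Lem:remote} and \eqref{eq:field}, $\Pr[d_k<d^\star]\leq\kappa u/2$. Define
\[
Y=Q_k-(1-u)\tilde Q_k,\qquad\xi=uA_k^Q+(1-u)\tilde d-\min\{d_k,d^\star\}.
\]
We check the hypotheses of \eqref{eq:drain}.
\begin{itemize}
\item Clearly $|\xi|\leq1$. Since $\E[d^\star]=u\mu_k+(1-u)\E[\tilde d]$, we have $\E[\xi]\leq u(\lambda_k-\mu_k)+\kappa u/2\leq-\kappa u/2$.
\item We have $\E|\xi|\leq u+\Pr[\min\{d_k,d^\star\}\neq\tilde d]\leq3u$.
\item If $Q_k\geq1$, then $Y'\leq Y+\xi$. If $Q_k=0$, then $Q_k'=A_k^Q\leq\tilde Q_k'$, so $Y'\leq u$.
\end{itemize}

Let $D_k^{(2)}=[Q_k^{(2)}-\tilde Q_k^{(2)}]^+$. Suppose first that $\tilde Q_k^{(1)}\leq M$. Then $Y$ starts at or below $D_k^{(1)}+uM$, and $\kappa uT_2/4\geq2uM$. So \eqref{eq:drain} gives $D_k^{(2)}\leq[D_k^{(1)}-uM]^++Z_k$, where $Z_k$ has conditional mean at most $C\min\{1,uT_2\}$. If instead $\tilde Q_k^{(1)}>M$, we use $D_k^{(2)}\leq D_k^{(1)}+T_2$. Since $u=1$ for $k\in\mathcal S$, both cases give
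\[
D_k^{(2)}\leq D_k^{(1)}-M\I[k\in\mathcal S]+Z_k+(M+T_2)\I[\tilde Q_k^{(1)}>M].
\]
By \eqref{eq:field}, $\sum_k\E[Z_k]\leq CM^{2/\alpha}\E|\mathcal S|$. The last terms have total mean at most $CK\Phi(M)$. By \eqref{eq:ph1} and the choice of $M$,
\begin{equation}\label{eq:ph2}
\sum_k\E[D_k^{(2)}]\leq C\sum_kq_k^-+C\epsilon K .
\end{equation}

{\em Phase 3 (the remaining slots).} Copy the leader everywhere. Then $Q_k\leq\tilde Q_k+D_k^{(2)}$ throughout. The quantity $[\tilde E_b-E_b]^+$ never increases. It decreases whenever the actual BS pays for grid power and the leader's does not. So each BS makes at most $N_E$ extra payments.

\subsection*{5) The total cost}

Phases 0--2 have grid cost at most $C\epsilon TK$. In Phases 1 and 2, queue $k$ has length at most $Q_k^{(0)}+T'$. The leader's expected cost in Phase 3 is at most $T(\theta^*+\epsilon)$. Combine these facts with the bounds for Phases 0 and 3 and with \eqref{eq:ph2}. For a constant $C_2\geq1$, the expected running cost is at most
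\begin{equation}\label{eq:run}
T\theta^*+C\epsilon TK+\frac{C_2}\epsilon\sum_k\phi_k .
\end{equation}

For the terminal cost, let $X_k=\tilde Q_k^{(3)}-\tilde Q_k^{(2)}$. If the actual queue $k$ is never empty in Phase 3, it has at least as many departures as the leader's. In that case $Q_k^{(3)}\leq Q_k^{(0)}+T'+X_k$. If it is empty at some time, it stays at or below the leader's afterwards, and $Q_k^{(3)}\leq\min\{\tilde Q_k^{(3)},T\}$. Hence
\[
(Q_k^{(3)})^2\leq(Q_k^{(0)}+T'+X_k)^2+\min\{\tilde Q_k^{(3)},T\}^2 .
\]
The variable $X_k$ is independent of $Q_k^{(0)}$, and it has mean zero by stationarity. It also satisfies $X_k^2\leq\min\{\tilde Q_k^{(2)},T\}^2+\min\{\tilde Q_k^{(3)},T\}^2$. By \eqref{eq:ph0sq},
\begin{align}
\sum_k\E\big[(Q_k^{(3)})^2\big]&\leq\sum_k\Big(q_k^2-\frac{\phi_k}2\Big)+CKT'^2+3KT\Phi(T)\nonumber\\
&\leq\sum_k\Big(q_k^2-\frac{\phi_k}2\Big)+C\epsilon^2TK .\label{eq:term}
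\end{align}
Take $\Gamma=2C_2/\epsilon$, and add $\Gamma$ times \eqref{eq:term} to \eqref{eq:run}. The terms $\phi_k$ cancel. The optimal $T$-slot cost is at most the cost of this policy, and $K\leq C\theta^*$. Therefore $\T^TW\leq W+(1+C\epsilon)T\theta^*$.

So far $T$ depends on the network through $\Phi$. However, $\T$ is monotone and commutes with adding constants, so the inequality extends to all multiples of $T$. Since $T$ is a power of two and $T\leq2^{C/\epsilon^2}$, the single horizon $2^{\lceil C/\epsilon^2\rceil}$ works for every network.

\section*{Appendix G: Proof of Theorem \ref{Thm:infinite}}

We may assume $\epsilon<1/4$. Take $\Gamma$ and $T$ from Lemma~\ref{Lem:look}. Consider a frame that starts in state $\x$ with queue lengths $q_k$. For a fixed shift $j$, let $V^t=\sum_m\T_m^{T-t}W_m$, so that $V^T=W$.

Apply the coupling of Appendix A with shared arrivals. It shows that $V^t$ is nondecreasing in each $Q_k$. In states with $Q_k\leq q_k+T$, it also shows that one more packet raises $V^t$ by at most
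\[
\beta_kT+\Gamma\big(2(q_k+2T)+1\big)\leq C\Gamma(q_k+T).
\]
The argument of Appendix B now applies in each slot. For arbitrary decision rules, it gives $\T V^{t+1}\geq V^t$, and hence $V^0\leq\T^TW$. Under Algorithm~\ref{Alg}, it gives
\[
\E\big[g(\x(t),\mathbf p(t))+V^{t+1}(\x(t+1))\,\big|\,\x(t)\big]\leq V^t(\x(t))+C\Gamma\sum_k\eta_k(q_k+T).
\]
Let $G(\x)$ be the expected cost of the frame. Sum over $t$ and average over $j$. Lemmas \ref{Lem:remote} and \ref{Lem:look} give
\[
G(\x)+\E[W(\x(T))]\leq W(\x)+(1+C\epsilon)T\theta^*+C\Gamma\psi(R)\,T\sum_k(q_k+T).
\]
A queue loses at most one packet per slot, so $G(\x)\geq cT\sum_k(q_k-T)$. New arrivals give $G(\x)\geq cTK$. Thus $T\sum_k(q_k+T)\leq CT\,G(\x)$.

Since $\psi(R)\leq CR^{-c}$, some $R\leq2^{C/\epsilon^2}$ makes the last term of the display at most $\epsilon G(\x)$. For this $R$,
\[
(1-\epsilon)G(\x)+\E[W(\x(T))]\leq W(\x)+(1+C\epsilon)T\theta^* .
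\]
Sum over frames and use $W\geq0$. The average cost is at most $\frac{1+C\epsilon}{1-\epsilon}\theta^*$. Replacing $\epsilon$ by a small constant multiple of itself completes the proof.

\end{document}
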